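\documentclass[12pt]{article}

\usepackage[reqno]{amsmath}
\usepackage{amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bRn}{\mathbb{R}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}[2]{[\![#1:#2]\!]}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{dfn}[teo]{Definition}
\newtheorem{exa}[teo]{Example}

\title{\large\bf On the Error of the Method of Characteristics\\ for Convex Bolza Problems with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}.\quad
\'Alvarez, Deride and Hermosilla assert that, along a stochastic Hamiltonian trajectory of a convex Bolza problem, minus the expected costate is at every time a subgradient of the value function at the expected state. This can fail after the initial time, and we determine by how much. We consider nonexpansive linear dynamics in $\bRn$, bounded i.i.d.\ additive noise of variance $\sigma^2$, arbitrary convex state costs, and control costs on $\bRn$ that are $m$-strongly convex with $M$-Lipschitz gradient. The costs may depend on time, and the error is the Fenchel--Young gap at time $s$. If $n=1$ or $m=M$, the worst error is exactly $\frac14M\sigma^2(1+\frac12+\dots+\frac1s)$. In general it is at most $4M\sigma^2\sum_{k\le s}k^{-\beta}$, where $\beta=2\sqrt{\kappa}/(\kappa+1)$ and $\kappa=M/m$, and this is sharp up to an absolute constant when $n\ge 2s$. For $\kappa>1$ the best dimension-free bound therefore grows like $s^{(\sqrt\kappa-1)^2/(\kappa+1)}$. No other rule that computes an approximate subgradient from the trajectory alone improves on this order.

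\medskip
\noindent{\bf Keywords}: Convex Bolza problems, Stochastic difference equations, Method of characteristics, Approximate subgradients, Lower bounds

\section{Introduction}

The subject of this paper is the non-anticipative convex Bolza problem
\begin{equation}\label{eq:P}\tag{P}
\text{Minimize }\ \E\left[\sum_{t=s+1}^TL_t(\omega,x_{t-1},\Delta x_t)\right]+g\left(\E[x_T]\right)\quad\text{subject to }\ \E[x_s]=\xi,
\end{equation}
where $\Delta x_t=x_t-x_{t-1}$ and the unknown is an essentially bounded adapted process in $\bRn$. Its optimal value $\V_s(\xi)$ is a convex function of the expected initial state $\xi$. We ask how accurately a Hamiltonian trajectory $(x,p)$ started at time $0$ describes the subgradients of $\V_s$ at a later time $s$.

Without noise the description is exact: $-p_s\in\partial\V_s(x_s)$ for all $s$. This method of characteristics is due to Rockafellar and Wolenski \cite{RocWol00} in continuous time and to Deride, Hermosilla and Solla \cite{DHS} in discrete time. Building on the duality theory of Rockafellar and Wets \cite{RocWet83}, \'Alvarez, Deride and Hermosilla \cite{ADH} extended it to \eqref{eq:P}. Their Theorem~3.2 asserts that every Hamiltonian trajectory satisfying the transversality condition obeys
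\begin{equation}\label{eq:claim}
-\E[p_s]\in\partial\V_s(\E[x_s]),\qquad s=0,\dots,T-1.
\end{equation}
For $s=0$ this is correct. For $s\ge1$ their proof restricts the trajectory to the remaining times. The restriction is admissible only if the conditional expectation of $p_s$ at time $s$ is constant, and Example~\ref{exa:small} shows that \eqref{eq:claim} can indeed fail. We therefore study the Fenchel--Young gap
\begin{equation}\label{eq:defect}
\varepsilon_s:=\V_s(\E[x_s])+\V_s^*(-\E[p_s])+\E[x_s]\cdot\E[p_s],
\end{equation}
which we call the \emph{defect}. It is the least $\varepsilon\ge0$ for which \eqref{eq:claim} holds with the $\varepsilon$-subdifferential in place of the subdifferential.

We work with Lagrangians of linear-convex type, as in \cite[Section~4]{ADH}. The dynamics are nonexpansive, and the noise is additive, bounded and independent. The state costs are arbitrary convex functions and may include constraints. The control costs are finite on $\bRn$, with curvature between $m$ and $M$. For i.i.d.\ noise of variance $\sigma^2$ we obtain two results. First, if $n=1$ or $m=M$, the supremum of the defect over this class is
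\[
\sup\varepsilon_s=\frac{M\sigma^2}{4}\sum_{k=1}^s\frac1k .
\]
Second, with $\kappa=M/m$ and $\beta=2\sqrt\kappa/(\kappa+1)$,
\[
\frac{M\sigma^2}{48}\sum_{k=1}^sk^{-\beta}\ \le\ \sup\varepsilon_s\ \le\ 4M\sigma^2\sum_{k=1}^sk^{-\beta},
\]
where the upper bound holds in every dimension and the lower bound holds for $n\ge2s$. Thus any condition number $\kappa>1$ turns the dimension-free growth from logarithmic into polynomial, with exponent $1-\beta=(\sqrt\kappa-1)^2/(\kappa+1)$. The lower bound comes from two problems that share one Hamiltonian trajectory, so it also applies to any vector computed from that trajectory in place of $-\E[p_s]$. All our examples have finitely many scenarios and finite Lagrangians, and hence satisfy the qualification conditions \cite[Assumptions~2.4--2.6]{ADH}.

We know of no earlier estimate of \eqref{eq:defect}. Stochastic dynamic programming, as presented in \cite{PenPer24}, describes the cost-to-go from the realized state, whereas $\V_s$ sees only its mean. The closest analogues we know concern the last iterate of subgradient methods, where a logarithm also appears and is known to be necessary \cite{ShaZha13,HLPR19,ZamGli23}. Those results bound the optimality gap of one fixed function along a prescribed iteration. Here the costs vary with time, and the process solves a forward-backward system.

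Several ingredients of the proofs are classical. The reduction of the defect to a covariance is a dynamic version of the transportation formula for approximate subgradients; see \cite{BSS99}. The monotonicity of the pairing between differences of states and of costates goes back to Rockafellar \cite{Roc70}. We split the covariance according to the time at which the noise enters, in the spirit of Efron and Stein \cite{EfrSte81}. We then add monotonicity inequalities with suitable weights, as in the multiplier method \cite{ZamFal68,LRP16}. For $m=M$, our weights and the constant $1/(4k)$ are those familiar from the worst-case analysis of gradient and proximal methods \cite{DroTeb14,THG17}. The number $\beta$ is the cosine of the largest angle through which a positive definite matrix of condition number $\kappa$ turns a vector \cite{Gus68}. The difficulty specific to our setting is that the separate components of the covariance need not satisfy the monotonicity inequalities. Certain partial sums do, and the weights of all components must be chosen compatibly with these sums.

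\subsection{Notation and essentials}

We write $|\cdot|$ and $a\cdot b$ for the Euclidean norm and inner product, $\|A\|$ for the operator norm of a matrix, and $\ii{i}{j}=\{i,\dots,j\}$. For square-integrable random vectors, $\langle a,b\rangle=\E[a\cdot b]$, $\|a\|^2=\langle a,a\rangle$ and $\Cov(a,b)=\langle a-\E[a],b-\E[b]\rangle$. The conjugate and the subdifferential of a convex function $\varphi$ are $\varphi^*$ and $\partial\varphi$.

A set $\Gamma\subset\bRn\times\bRn$ is \emph{monotone} if $(a-a')\cdot(b-b')\ge0$ for all $(a,b),(a',b')\in\Gamma$. The graph of $\partial\varphi$ is monotone. If $c$ is $m$-strongly convex with $M$-Lipschitz gradient, then by \cite[Theorem~2.1.12]{Nes04} the differences $U=u-u'$ and $Y=\nabla c(u)-\nabla c(u')$ satisfy
\begin{equation}\label{eq:sector}
(Y-mU)\cdot(MU-Y)\ge0 .
\end{equation}

\section{Convex Bolza Problems with Additive Noise}\label{sec:setting}

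Let $w_0,w_1,\dots,w_T$ be independent random vectors. The first one only represents the initial information. The others are essentially bounded, take values in $\bRn$, and have variances $\sigma_t^2=\Cov(w_t,w_t)$. Let $\G_t$ be the $\sigma$-field generated by $w_0,\dots,w_t$, and let $\E^t$ be the conditional expectation given $\G_t$. The infimum defining $\V_s$ is taken over the space $\mathscr N_s$ of essentially bounded processes $\{x_t\}_{t=s}^T$ adapted to this filtration. The Lagrangians are
\begin{equation}\label{eq:L}
L_t(\omega,x,v)=q_{t-1}(x)+c_t\big(Ax+w_t(\omega)-x-v\big).
\end{equation}
The data $A,q_t,c_t,g$ are not random, and throughout the paper we assume that, for some $0<m\le M<\infty$,
\begin{equation}\tag{A}\label{hyp:A}
\begin{cases}
\|A\|\le1;\\
q_0,\dots,q_{T-1}\text{ and }g\text{ are proper, convex and lower semicontinuous};\\
c_1,\dots,c_T:\bRn\to\bR\text{ are $m$-strongly convex with $M$-Lipschitz gradient.}
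\end{cases}
\end{equation}
We set
\[
\beta:=\frac{2\sqrt{mM}}{m+M}\in(0,1].
\]
The control is the correction $u_t=Ax_{t-1}+w_t-x_t$. As in the Bolza formulation of \cite[Section~4]{ADH}, it is $\G_t$-measurable and may thus react to $w_t$. For instance, a positive definite quadratic cost with matrix $R$, on an unconstrained input acting through a surjective matrix $B$, gives $c_t(u)=u\cdot(BR^{-1}B^\top)^{-1}u$.

The Hamiltonian associated with \eqref{eq:L} is
\[
H_t(\omega,x,p)=p\cdot\big(Ax-x+w_t(\omega)\big)+c_t^*(-p)-q_{t-1}(x).
\]
Its subdifferential $\partial H_t$ consists of the pairs formed by a supergradient in $x$ and a subgradient in $p$. The next definition combines \cite[Definition~3.1]{ADH} with the transversality condition.

\begin{dfn}\label{dfn:char}
A \emph{characteristic} consists of $x\in\mathscr N_0$ and integrable $p_0,\dots,p_T$ such that $p_{t-1}$ is $\G_t$-measurable for $t\in\ii1T$, both $\E^0[p_0]$ and $p_T$ are constant, $-p_T\in\partial g(\E[x_T])$, and
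\[
(-\E^t[\Delta p_t],\Delta x_t)\in\partial H_t(\omega,x_{t-1},\E^t[p_t])\quad\text{a.s.},\qquad\forall t\in\ii1T.
\]
\end{dfn}

Put $y_t:=-\E^t[p_t]$. The Hamiltonian inclusion then reads
\begin{equation}\label{eq:system}
x_t+u_t=Ax_{t-1}+w_t,\qquad y_t=\nabla c_t(u_t),\qquad -p_{t-1}-A^\top y_t\in\partial q_{t-1}(x_{t-1}).
\end{equation}
In particular $u$ and $y$ are essentially bounded, while $y_0$ and $y_T$ are constant. The set $\partial q_t(x_t)$ is closed, convex and $\G_t$-measurable, so conditioning the last relation gives
\begin{equation}\label{eq:force}
f_t:=y_t-A^\top\E^t[y_{t+1}]\in\partial q_t(x_t)\quad\text{a.s.},\qquad\forall t\in\ii0{T-1}.
\end{equation}

\begin{rem}\label{rem:examples}
In all examples $\G_0$ is trivial, $T=s+1$, $g=0$ and $c_T=\frac M2|\cdot|^2$. Jensen's inequality then gives $\V_s=q_s$. To specify a characteristic, it suffices to give bounded adapted $x,u,y$ up to time $s$ that satisfy the first two relations in \eqref{eq:system}, relation \eqref{eq:force} for $t<s$, and $y_s\in\partial q_s(x_s)$. One completes them by setting $u_T=0$, $p_T=0$, $p_s=-y_s$, and $p_t=-f_t-A^\top y_{t+1}$ for $t<s$.
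\end{rem}

\begin{exa}\label{exa:small}
Take $n=s=1$, $A=1$, $c_t(u)=u^2/2$, $q_0=0$ and $q_1(x)=|x-1|$. Let $w_t=\pm2$ with equal probabilities. Then $x_0=y_0=0$ and $x_1=u_1=y_1=w_1/2$ define a characteristic. Here $\E[x_1]=\E[p_1]=0$, whereas $\partial\V_1(0)=\{-1\}$. Hence \eqref{eq:claim} fails, and $\varepsilon_1=1$.
\end{exa}

\subsection{A covariance bound for the defect}

For $j\in\ii0T$, let $P_j$ be the conditional expectation given $w_{j+1},\dots,w_T$, and let $P_{-1}$ be the identity. By independence, $P_j$ integrates out $w_0,\dots,w_j$. If $z$ is $\G_t$-measurable, then so is $P_jz$, and $P_jz=\E[z]$ for $j\ge t$.

\begin{prop}\label{prop:cov}
For every characteristic and every $s\in\ii0{T-1}$, the value $\V_s(\E[x_s])$ is finite and $0\le\varepsilon_s\le\Cov(x_s,y_s)$.
\end{prop}

\begin{proof}
For $x'\in\mathscr N_s$ with controls $u'$, let
\[
J(x')=\sum_{t=s+1}^T\E\big[q_{t-1}(x'_{t-1})+c_t(u'_t)\big]+g(\E[x'_T]).
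\]
The cost $J(x)$ is finite. Indeed, $q_t$ has an affine minorant, and \eqref{eq:force} gives $q_t(x_t)\le q_t(z)+f_t\cdot(x_t-z)$ for any fixed $z$ in the domain of $q_t$.

Put $d_t=x'_t-x_t$, so that $u'_t-u_t=Ad_{t-1}-d_t$. Since $d$ is adapted, we have $\langle f_{t-1},d_{t-1}\rangle=\langle y_{t-1},d_{t-1}\rangle-\langle y_t,Ad_{t-1}\rangle$. The subgradient inequalities therefore telescope:
\begin{equation}\label{eq:telescope}
J(x')-J(x)\ge\sum_{t=s+1}^T\big(\langle f_{t-1},d_{t-1}\rangle+\langle y_t,Ad_{t-1}-d_t\rangle\big)+\langle y_T,d_T\rangle=\langle y_s,d_s\rangle .
\end{equation}
Now suppose that $\E[x'_s]=\xi$. The process $P_sx'$ belongs to $\mathscr N_s$, starts at the constant $\xi$, has controls $P_su'$, and has the same terminal mean as $x'$. By Jensen's inequality, $J(x')\ge J(P_sx')$. Applying \eqref{eq:telescope} to $P_sx'$ and taking the infimum over $x'$, we get
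\[
\V_s(\xi)\ge J(x)+\E[y_s]\cdot(\xi-\E[x_s])-\Cov(x_s,y_s),\qquad\forall\xi\in\bRn.
\]
Since $J(x)\ge\V_s(\E[x_s])$ and $\E[y_s]=-\E[p_s]$, the result follows.
\end{proof}

As $y_0$ is constant, this recovers \eqref{eq:claim} for $s=0$.

\section{An approximate method of characteristics}\label{sec:upper}

We now bound the covariance in terms of the noise. The bounds do not depend on the state costs, the terminal cost, the initial state or the final horizon.

\begin{teo}\label{teo:upper}
Under \eqref{hyp:A}, every characteristic satisfies, for all $s\in\ii1{T-1}$,
\begin{equation}\label{eq:power}
\varepsilon_s\le\Cov(x_s,y_s)\le4M\sum_{j=1}^s\frac{\sigma_j^2}{(s-j+1)^\beta}.
\end{equation}
If $m=M$ or $n=1$, then
\begin{equation}\label{eq:harmonic}
\varepsilon_s\le\Cov(x_s,y_s)\le\frac M4\sum_{j=1}^s\frac{\sigma_j^2}{s-j+1}.
\end{equation}
\end{teo}

Multiplying all costs by a positive number multiplies $m$, $M$, $p$ and $\varepsilon_s$ by that number. In the rest of this section we may thus assume $mM=1$, so that $\beta=2/(m+M)$. Define
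\[
h(U,Y):=U\cdot Y-\frac\beta2\big(|U|^2+|Y|^2\big)=(1-\beta)\,U\cdot Y-\frac\beta2|Y-U|^2 .
\]
This is the left-hand side of \eqref{eq:sector} divided by $m+M$.

The operators $D_j:=P_{j-1}-P_j$, $j\in\ii0T$, are mutually orthogonal projections in $L^2$. If $z$ is $\G_t$-measurable, then so is $D_jz$, we have $D_jz=0$ for $j>t$, and $z-\E[z]=\sum_{j=0}^tD_jz$. For $t\ge1$, the vector $D_jw_t$ equals $w_t-\E[w_t]$ if $j=t$ and vanishes otherwise.

\begin{lemma}\label{lem:abel}
Let $(a,b)$ be essentially bounded and $\G_t$-measurable, with values a.s.\ in a fixed monotone set. If $\alpha_0\ge\alpha_1\ge\dots\ge\alpha_t\ge0$, then $\sum_{j=0}^t\alpha_j\langle D_ja,D_jb\rangle\ge0$.
\end{lemma}

\begin{proof}
The partial sum $\sum_{j=0}^i\langle D_ja,D_jb\rangle$ equals $\langle a-P_ia,b-P_ib\rangle$. This is $\frac12\E[(a-a')\cdot(b-b')]$, where $(a',b')$ is obtained by replacing $w_0,\dots,w_i$ with independent copies. All partial sums are therefore nonnegative, and summation by parts finishes the proof.
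\end{proof}

The next lemma reduces the theorem to inequalities between vectors. In its statement, $k$ is the age of a disturbance at the current time and $K$ is its age at time $s$.

\begin{lemma}\label{lem:weights}
Put $\bar\nu=1/(1-\beta)$ if $\beta<1$, and $\bar\nu=0$ if $\beta=1$. For each $K\ge1$, let numbers $\alpha_k^K\in[0,1]$ and $\lambda_k^K\ge0$ be given for $k\in\ii0K$, and $\nu_k^K\in[0,\bar\nu]$ for $k\in\ii1K$. Assume that $\alpha_0^K=0$, $\alpha_K^K=1$, and:
\begin{itemize}
\item[a)] for every $d\ge0$, the sequences $k\mapsto\alpha_k^{k+d}$ and $k\mapsto\nu_k^{k+d}$, $k\ge1$, are nondecreasing;
\item[b)] for $k\in\ii1K$ and all $X,U,Y\in\bRn$ (with $Y=U$ if $\beta=1$), writing $Z=X+U$,
\begin{equation}\label{eq:step}
(\alpha_k^KX-\alpha_{k-1}^KZ)\cdot Y+\nu_k^Kh(U,Y)\le\lambda_{k-1}^K|Z|^2-\lambda_k^K|X|^2 .
\end{equation}
\end{itemize}
Then $\Cov(x_s,y_s)\le\sum_{j=1}^s\lambda_0^{s-j+1}\sigma_j^2$.
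\end{lemma}

\begin{proof}
Write $X_{j,t}=D_jx_t$, $U_{j,t}=D_ju_t$, $Y_{j,t}=D_jy_t$ and $Z_{j,t}=X_{j,t}+U_{j,t}$. If $\beta=1$, then $\nabla c_t(u)-u$ is constant, and so $Y_{j,t}=U_{j,t}$. Applying $D_j$ to the dynamics gives
\begin{equation}\label{eq:components}
Z_{j,j}=w_j-\E[w_j]\quad(j\ge1),\qquad Z_{j,t+1}=AX_{j,t}\quad(t\ge j\ge0).
\end{equation}
Since $X_{j,t}$ is $\G_t$-measurable, \eqref{eq:force} and \eqref{eq:components} yield, for $j\le t<s$,
\[
e_{j,t}:=\langle D_jx_t,D_jf_t\rangle=\langle X_{j,t},Y_{j,t}\rangle-\langle Z_{j,t+1},Y_{j,t+1}\rangle .
\]
Let also $h_{j,t}:=\E[h(U_{j,t},Y_{j,t})]$ for $t\ge1$.

For $1\le j\le t\le s$, set $\alpha_{j,t}=\alpha_{t-j+1}^{s-j+1}$ and $\nu_{j,t}=\nu_{t-j+1}^{s-j+1}$. Set $\alpha_{0,t}=1$ and $\nu_{0,t}=\bar\nu$. By a), both families are nonincreasing in $j$ for fixed $t$. We apply Lemma~\ref{lem:abel} to $(x_t,f_t)$, and to $(y_t-mu_t,Mu_t-y_t)$, which lies in a monotone set by \eqref{eq:sector}. This gives
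\[
\sum_{j=0}^t\alpha_{j,t}e_{j,t}\ge0\quad(0\le t<s),\qquad\sum_{j=0}^t\nu_{j,t}h_{j,t}\ge0\quad(1\le t\le s).
\]
Adding these sums to $\Cov(x_s,y_s)=\sum_{j=0}^s\langle X_{j,s},Y_{j,s}\rangle$, we obtain $\Cov(x_s,y_s)\le\sum_{j=0}^s\Sigma_j$, where
\[
\Sigma_j:=\langle X_{j,s},Y_{j,s}\rangle+\sum_{t=j}^{s-1}\alpha_{j,t}e_{j,t}+\sum_{t=\max\{j,1\}}^s\nu_{j,t}h_{j,t}.
\]

Because $y_0$ is constant, $Y_{0,0}=0$, and hence $\Sigma_0=\sum_{t=1}^s\big(\bar\nu h_{0,t}-\langle U_{0,t},Y_{0,t}\rangle\big)$. Each term is nonpositive. This follows from the second formula for $h$ if $\beta<1$, and from $Y_{0,t}=U_{0,t}$ if $\beta=1$.

For $j\ge1$, put $K=s-j+1$ and abbreviate $X_k=X_{j,j+k-1}$, and likewise for $U,Y,Z$. By \eqref{eq:step},
\begin{align*}
\Sigma_j&=\sum_{k=1}^K\Big(\langle\alpha_k^KX_k-\alpha_{k-1}^KZ_k,Y_k\rangle+\nu_k^K\,\E[h(U_k,Y_k)]\Big)\\
&\le\sum_{k=1}^K\Big(\lambda_{k-1}^K\|Z_k\|^2-\lambda_k^K\|X_k\|^2\Big)\le\lambda_0^K\sigma_j^2 .
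\end{align*}
The last step uses $\|Z_1\|=\sigma_j$ and $\|Z_{k+1}\|\le\|X_k\|$, which follow from \eqref{eq:components} and $\|A\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:upper}]
In view of Proposition~\ref{prop:cov}, only the covariance has to be estimated.

\medskip
\textit{1. The case $m=M$.} Here $M=\beta=1$. Fix $K$, omit the superscript, and set
\[
r_k=2K-k,\qquad\alpha_k=\frac k{r_k}=\frac{2K}{r_k}-1,\qquad\lambda_k=\frac{K-k}{r_k^2}=\frac1{r_k}-\frac K{r_k^2},\qquad\nu_k=0 .
\]
Condition a) holds because $\alpha_k^{k+d}=k/(k+2d)$. Let $b=(\alpha_k+\alpha_{k-1})/2>0$ and $\varrho=r_{k-1}/r_k$. From $b=K/r_k+K/r_{k-1}-1$ and $r_{k-1}=r_k+1$ we get
\[
b\varrho=\alpha_k-\lambda_k,\qquad b/\varrho=\alpha_{k-1}+\lambda_{k-1}.
\]
For $Y=U=Z-X$, the left-hand side of \eqref{eq:step} is $2b\,X\cdot Z-\alpha_k|X|^2-\alpha_{k-1}|Z|^2$. Thus \eqref{eq:step} follows from $2X\cdot Z\le\varrho|X|^2+|Z|^2/\varrho$. Since $\lambda_0=1/(4K)$, Lemma~\ref{lem:weights} gives \eqref{eq:harmonic}, and hence also \eqref{eq:power}.

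\medskip
\textit{2. The case $m<M$.} Define $\theta_2=1/2$ and $\theta_{k+1}=\theta_k(1-\theta_k)$. This sequence is positive and decreasing. It satisfies $1/\theta_{k+1}\ge1/\theta_k+1$, so $\theta_k\le1/k$. Set $\alpha_0=0$, $\alpha_1=\nu_1=1$, $\lambda_0=1/\beta$, and for $k\ge2$,
\[
\alpha_k=(1+\beta\theta_k)\alpha_{k-1},\qquad\nu_k=\frac{\alpha_{k-1}}{1-\beta},\qquad\lambda_{k-1}=\frac{\alpha_k-\alpha_{k-1}}2=\frac{\beta\theta_k\alpha_{k-1}}2 .
\]
We apply Lemma~\ref{lem:weights} with $(\alpha_k^K,\nu_k^K,\lambda_k^K)=(\alpha_k,\nu_k,\lambda_k)/\alpha_K$. These numbers lie in the required intervals because $\alpha_k$ increases.

Since $\theta_k$ decreases, $\alpha_k/\alpha_{k+d}$ is nondecreasing for $k\ge1$, and $\nu_k/\alpha_{k+d}$ is nondecreasing for $k\ge2$. The remaining inequality $\nu_1/\alpha_{1+d}\le\nu_2/\alpha_{2+d}$ amounts to $(1-\beta)(1+\beta\theta_{2+d})\le1$, which is true. This proves a).

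It suffices to check \eqref{eq:step} before dividing by $\alpha_K$. For $k=1$ its left-hand side is
\[
Z\cdot Y-\frac\beta2|Y|^2-\frac\beta2|U|^2\le\frac{|Z|^2}{2\beta}-\frac\beta2|U|^2\le\Big(\frac1{2\beta}+\frac\beta2\Big)|Z|^2-\frac\beta4|X|^2,
\]
because $|X|^2\le2|Z|^2+2|U|^2$. As $\lambda_0=1/\beta$ and $\lambda_1=\beta/4$, this gives \eqref{eq:step}. For $k\ge2$, put $b=(1-\beta)\theta_k$. Then
\[
\lambda_k=(1-\theta_k)(1+\beta\theta_k)\lambda_{k-1}\le(1-b)\lambda_{k-1}.
\]
By the second formula for $h$, the terms in $U\cdot Y$ cancel, and the left-hand side of \eqref{eq:step} equals
\begin{align*}
\lambda_{k-1}\Big(2X\cdot Y-\frac{|Y-U|^2}b\Big)&\le\lambda_{k-1}\big(2X\cdot U+b|X|^2\big)\\
&\le\lambda_{k-1}\big(|Z|^2-(1-b)|X|^2\big)\le\lambda_{k-1}|Z|^2-\lambda_k|X|^2 .
\end{align*}
This proves b). Finally,
\[
\prod_{k=2}^K(1+\theta_k)=\frac{\theta_2}{\theta_{K+1}}\prod_{k=2}^K(1-\theta_k^2)\ge\frac{K+1}2\prod_{k=2}^K\Big(1-\frac1{k^2}\Big)\ge\frac K4 .
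\]
Since $1+\beta\theta_k\ge(1+\theta_k)^\beta$, it follows that $\alpha_K\ge(K/4)^\beta\ge K^\beta/4$. Also $\lambda_0=(m+M)/2\le M$. Hence $\lambda_0^K\le4MK^{-\beta}$, which proves \eqref{eq:power}.

\medskip
\textit{3. The case $n=1$.} Here we use the order of the real line. Multiplying the variables at time $t$ by $(-1)^t$, and reflecting the costs accordingly, changes the sign of $A$ and preserves the covariance. So we may assume $0\le A\le1$.

Fix $j\in\ii0s$ and an independent copy $w_j'$ of $w_j$. Let $\delta z$ denote $z$ minus the variable obtained from $z$ by replacing $w_j$ with $w_j'$. For $t\ge j$, let $\tilde\E^t$ be the conditional expectation given $\G_t$ and $w_j'$. Put $\bar X_j=\tilde\E^j[\delta x_s]$ and $\bar Y_j=\tilde\E^j[\delta y_s]$. The martingale decomposition along $\G_0,\dots,\G_s$ gives
\begin{equation}\label{eq:forward}
\Cov(x_s,y_s)=\frac12\sum_{j=0}^s\E[\bar X_j\bar Y_j].
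\end{equation}
For $j\le t<T$, we have $\delta x_t\,\delta f_t\ge0$ and $A\,\delta x_t=\delta x_{t+1}+\delta u_{t+1}$. Consequently
\begin{equation}\label{eq:super}
\delta x_t\,\delta y_t\ge\tilde\E^t\big[\delta x_{t+1}\,\delta y_{t+1}+\delta u_{t+1}\,\delta y_{t+1}\big].
\end{equation}
For $t\ge1$, the difference $\delta y_t$ is $\delta u_t$ times a number in $[m,M]$. Since $\delta y_T=0$, backward induction gives $\delta x_t\,\delta y_t\ge0$ for all $t\ge j$. If $j=0$, then $\delta y_0=0$, and \eqref{eq:super} forces $\delta u_t\,\delta y_t=0$ for all $t\ge1$. Thus $\bar Y_0=0$.

Let $j\ge1$ and $K=s-j+1$. By symmetry, it suffices to work on the event $\delta w_j\ge0$. For $t\ge j$, the numbers $\delta x_t$ and $\delta u_t$ have a nonnegative product. Their sum is $\delta w_j$ if $t=j$, and $A\,\delta x_{t-1}$ otherwise. By induction both are nonnegative, and so is $\delta y_t$. We claim that $\delta f_t\ge0$. If $\delta x_t>0$, this follows from monotonicity. If $\delta x_t=0$, then $\delta u_{t+1}=\delta y_{t+1}=0$, and so $\delta f_t=\delta y_t\ge0$.

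The claim says that $\delta y_t\ge A\,\tilde\E^t[\delta y_{t+1}]$. Therefore $M\tilde\E^j[\delta u_t]\ge A^{s-t}\bar Y_j$ for $j\le t\le s$. Conditioning the identity $A^{K-1}\delta w_j=\delta x_s+\sum_{t=j}^sA^{s-t}\delta u_t$, we find
\[
A^{K-1}\delta w_j\ge\bar X_j+\frac GM\bar Y_j,\qquad\text{where }\ G:=\sum_{i=0}^{K-1}A^{2i}\ge\max\{1,KA^{2K-2}\}.
\]
The arithmetic-geometric mean inequality now gives $\bar X_j\bar Y_j\le M(\delta w_j)^2/(4K)$. As $\E[(\delta w_j)^2]=2\sigma_j^2$, inequality \eqref{eq:harmonic} follows from \eqref{eq:forward}.
\end{proof}

\section{Extremal linear-convex problems}\label{sec:lower}

We now show that Theorem~\ref{teo:upper} is sharp for the defect itself, and not only for the covariance. The first step follows a single disturbance in the plane. An anisotropic control cost drives it along an outward spiral, on which the pairing of state and costate decays only like $k^{-\beta}$.

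\begin{lemma}\label{lem:spiral}
Let $0<m\le M$ and $K\ge1$. There are vectors $X_0,\dots,X_K$ and $Y_1,\dots,Y_K$ in $\bR^2$, and symmetric matrices $S_1,\dots,S_K$ with eigenvalues in $[m,M]$, such that $X_0=(1,0)$,
\[
Y_k=S_k(X_{k-1}-X_k)\quad(1\le k\le K),\qquad X_k\cdot(Y_k-Y_{k+1})=0\quad(1\le k<K),
\]
and $X_K\cdot Y_K\ge MK^{-\beta}/48$.
\end{lemma}

\begin{proof}
By scaling we may assume $mM=1$. Put $b=1-\beta$. If $bK<1$, take $X_k=(1-\frac k{2K})X_0$ and $S_k=MI$. Then $Y_k$ does not depend on $k$, and $X_K\cdot Y_K=M/(4K)$. This is at least $MK^{-\beta}/6$, because $K^b\le K^{1/K}\le3/2$.

Suppose now that $bK\ge1$, and put $a=b/2$. Identify $\bR^2$ with $\mathbb C$, keeping the dot for the real inner product. Let $\zeta=a+i\sqrt{a(1-a)}$, so that $|\zeta|^2=a$ and $\operatorname{Re}(-\zeta^2)=a\beta$. Starting from $X_0=1$ and $\tau_0=1/(2\beta)$, define
\[
X_{k+1}=(1+\tau_k\bar\zeta)X_k,\qquad Y_{k+1}=\tau_k\zeta X_k,\qquad\tau_{k+1}=\frac{\tau_k(1-\beta\tau_k)}{1+b\tau_k+a\tau_k^2}.
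\]
As $1+b\tau_0=\tau_0+\frac12$, we have $0<\tau_1\le\frac12$. The inequality $(1-\beta\tau)(1+\tau)\le1+b\tau$ gives $\tau_{k+1}\le\tau_k/(1+\tau_k)$. By induction,
\begin{equation}\label{eq:tau}
0<\tau_k\le\frac1{k+1},\qquad\forall k\ge1 .
\end{equation}

The vectors $X_k-X_{k+1}=-\tau_k\bar\zeta X_k$ and $Y_{k+1}$ have the same length, and the cosine of their angle is $\beta$. The same is true of $(\sqrt M,\sqrt m)$ and its image $(\sqrt m,\sqrt M)$ under $\operatorname{diag}(m,M)$. Hence some orthogonal conjugate $S_{k+1}$ of $\operatorname{diag}(m,M)$ maps $X_k-X_{k+1}$ to $Y_{k+1}$.

Let $\gamma_k=a\tau_k|X_k|^2$. Since $|X_{k+1}|^2=(1+b\tau_k+a\tau_k^2)|X_k|^2$, we obtain
\[
X_k\cdot Y_{k+1}=\gamma_k,\qquad X_{k+1}\cdot Y_{k+1}=(1-\beta\tau_k)\gamma_k=\gamma_{k+1}.
\]
In particular $X_k\cdot(Y_k-Y_{k+1})=0$ for $k\ge1$. Moreover, $\gamma_1=a/(4\beta)\ge bM/16$. From \eqref{eq:tau} and $1-\beta\tau\ge(1-\tau)^\beta$ for $\tau\in[0,1]$, we deduce
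\[
\gamma_k\ge\gamma_1\prod_{l=1}^{k-1}\Big(\frac l{l+1}\Big)^\beta\ge\frac{bM}{16}\,k^{-\beta}.
\]

We follow this spiral only up to the index $N=\lfloor bK\rfloor\in\ii1{K-1}$. For $N<k\le K$ we take instead
\[
S_k=I,\qquad Y_k=a\tau_NX_N,\qquad X_k=X_{k-1}-Y_k.
\]
The orthogonality relations persist, since $X_N\cdot Y_{N+1}=\gamma_N$ and $Y_k$ is constant for $k>N$. By \eqref{eq:tau}, $a\tau_N\le a/(bK)=1/(2K)$. Therefore
\[
X_K\cdot Y_K=\big(1-(K-N)a\tau_N\big)\gamma_N\ge\frac{\gamma_N}2\ge\frac{bM}{32}(bK)^{-\beta}=\frac{b^bM}{32}K^{-\beta}.
\]
As $b^b\ge e^{-1/e}>2/3$, the proof is complete.
\end{proof}

The second step stores successive disturbances in separate planes. The last state cost is then chosen so that the whole covariance appears as defect.

\begin{teo}\label{teo:lower}
Let $0<m\le M$, $s\ge1$ and $n=2s$. Let $w_t=\chi_te$ for $t\ge1$, where $e$ is the first coordinate vector and the $\chi_t$ are independent symmetric signs. There are two problems satisfying \eqref{hyp:A}, with finite costs and value functions $\V_s^+$ and $\V_s^-$, that have a common characteristic with $\E[x_s]=\E[p_s]=0$, and such that
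\begin{equation}\label{eq:minimax}
\max_{\pm}\Big\{\V_s^\pm(0)+(\V_s^\pm)^*(\eta)\Big\}\ge\frac M{48}\sum_{k=1}^sk^{-\beta},\qquad\forall\eta\in\bRn .
\end{equation}
In each of the two problems, $\varepsilon_s$ is at least the right-hand side of \eqref{eq:minimax}.
\end{teo}

\begin{proof}
We use the conventions of Remark~\ref{rem:examples}. Write $x=(x^1,\dots,x^s)$ with $x^k\in\bR^2$, and let $Ax=(0,x^1,\dots,x^{s-1})$. Denote by $X_k^K,Y_k^K,S_k^K$ the objects of Lemma~\ref{lem:spiral} for the length $K$. In every formula concerning the block $k$ at time $t$, the letter $K$ stands for $s-t+k$. This number is unchanged when $t$ and $k$ both increase by one.

For $t\in\ii0s$, set
\[
x_t^k=\chi_{t-k+1}X_k^K,\quad y_t^k=\chi_{t-k+1}Y_k^K\quad(k\le t),\qquad x_t^k=y_t^k=0\quad(k>t).
\]
For $t\ge1$, the control $u_t=Ax_{t-1}+w_t-x_t$ has blocks $\chi_{t-k+1}(X_{k-1}^K-X_k^K)$ for $k\le t$, and its other blocks vanish. Hence $y_t=\nabla c_t(u_t)$ for
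\[
c_t(u)=\frac12\sum_{k\le t}u^k\cdot S_k^Ku^k+\frac M2\sum_{k>t}|u^k|^2 .
\]
For $t<s$, the vector $A^\top y_{t+1}$ is $\G_t$-measurable. The blocks of $f_t$ are $\chi_{t-k+1}(Y_k^K-Y_{k+1}^K)$ for $k\le t$, and zero for $k>t$. Define
\[
q_t(x)=\sum_{k\le t}\big|(Y_k^K-Y_{k+1}^K)\cdot x^k\big| .
\]
By the orthogonality relations, every term vanishes at $x_t$. Thus $f_t\in\partial q_t(x_t)$.

At time $s$ we have $K=k$. Put $\Gamma_k=X_k^k\cdot Y_k^k>0$. The two problems differ only in the cost
\[
q_s^\pm(x)=\sum_{k=1}^s\big|Y_k^k\cdot x^k\mp\Gamma_k\big| .
\]
At $x_s$, the expression inside the $k$-th absolute value is $(\chi_{s-k+1}\mp1)\Gamma_k$. It either vanishes or has the sign of $\chi_{s-k+1}$. Hence $y_s\in\partial q_s^\pm(x_s)$ for both choices, and Remark~\ref{rem:examples} produces the same characteristic in both problems. Clearly $\E[x_s]=\E[y_s]=0$.

Finally, $\V_s^\pm=q_s^\pm$ takes the value $\sum_k\Gamma_k$ at the origin and vanishes at $\pm\hat X$, where $\hat X=(X_1^1,\dots,X_s^s)$. It follows that
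\[
\V_s^\pm(0)+(\V_s^\pm)^*(\eta)\ge\sum_{k=1}^s\Gamma_k\pm\eta\cdot\hat X .
\]
Since $\Gamma_k\ge Mk^{-\beta}/48$, this proves \eqref{eq:minimax}. The choice $\eta=0$ gives the last assertion.
\end{proof}

A rule that reads only the characteristic must return the same vector $\eta$ in both problems. By \eqref{eq:minimax} and Theorem~\ref{teo:upper}, the rule $\eta=-\E[p_s]$ of \cite{ADH} is therefore worst-case optimal among all such rules, up to an absolute constant, when $n\ge2s$.

\subsection{Special Case: The Scalar Problem}

The constant $1/4$ in \eqref{eq:harmonic} is approached with a different kind of noise, made of rare jumps.

\begin{prop}\label{prop:scalar}
Let $s\ge1$, $M>0$ and $0<\rho<1/(4s^2)$. There is a problem with $n=1$, $A=1$, $c_t(u)=Mu^2/2$, finite costs and i.i.d.\ centered two-point noise of variance $\sigma^2=\rho(1-\rho)$, that has a characteristic satisfying
\[
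\varepsilon_s\ge(1-\rho)^{s-2}(1-4s^2\rho)\,\frac{M\sigma^2}4\sum_{k=1}^s\frac1k .
\]
\end{prop}

\begin{proof}
By scaling, assume $M=1$. Let $w_t=\chi_t-\rho$, where the $\chi_t$ are independent, equal to $1$ with probability $\rho$ and to $0$ otherwise. Take $q_t=0$ for $t<s$, $q_s(x)=\max\{x-\frac12,0\}$ and $x_0=0$, so that $x_s=\sum_{t=1}^s(w_t-u_t)$.

The function $\E[\frac12\sum_{t=1}^su_t^2+q_s(x_s)]$ is finite and strongly convex on the finite-dimensional space of adapted controls. At its minimizer, the sum and chain rules provide a $\G_s$-measurable $\zeta\in\partial q_s(x_s)\subset[0,1]$ such that $u_t=\E^t[\zeta]$. With $y_t=\E^t[\zeta]$ for $t\in\ii0s$, Remark~\ref{rem:examples} yields a characteristic. We have $q_s\ge0$, $q_s^*(\eta)\ge\eta/2$ and $\E[x_s]=-s\,\E[\zeta]\le0$. Hence
\begin{equation}\label{eq:half}
\varepsilon_s\ge\tfrac12\,\E[\zeta].
\end{equation}

If no jump occurs up to time $s$, then $x_s\le0$, and so $\zeta=0$. For $j\in\ii1s$, let $B_j$ be the event that the only jump up to time $s$ occurs at time $j$. Let $\zeta_j$ be the value of $\zeta$ on $B_j$, and put $K=s-j+1$. At any time, the conditional probability of a further jump by time $s$ is at most $s\rho$. Therefore, on $B_j$,
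\[
u_t\le s\rho\quad(t<j),\qquad u_t\le\zeta_j+s\rho\quad(t\ge j),
\]
and consequently $x_s\ge1-K\zeta_j-2s^2\rho$. Since $\zeta_j\in\partial q_s(x_s)$ on $B_j$, either $x_s\le\frac12$ there or $\zeta_j=1$. In both cases $\zeta_j\ge(1-4s^2\rho)/(2K)$. The events $B_j$ are disjoint and each has probability $\rho(1-\rho)^{s-1}$. The result now follows from \eqref{eq:half}.
\end{proof}

We can now state the worst-case size of the defect.

\begin{cor}\label{cor:main}
Fix $s,n\ge1$ and $0<m\le M$. Let $\mathcal E_s$ be the supremum of $\varepsilon_s/\sigma^2$ over all horizons $T>s$, all data satisfying \eqref{hyp:A}, all bounded i.i.d.\ noises of variance $\sigma^2>0$, and all characteristics.
\begin{itemize}
\item[a)] If $n=1$ or $m=M$, then $\displaystyle\mathcal E_s=\frac M4\sum_{k=1}^s\frac1k$.
\item[b)] If $n\ge2s$, then $\displaystyle\frac M{48}\sum_{k=1}^sk^{-\beta}\le\mathcal E_s\le4M\sum_{k=1}^sk^{-\beta}$.
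\end{itemize}
\end{cor}

\begin{proof}
The upper bounds come from Theorem~\ref{teo:upper}. The lower bounds come from Proposition~\ref{prop:scalar}, letting $\rho\to0$, and from Theorem~\ref{teo:lower}. An example extends to any larger dimension, with the same defect, by adding coordinates that have no noise, no state cost, zero dynamics and control cost $\frac M2|\cdot|^2$.
\end{proof}

\begin{rem}
For $m<M$ and a fixed dimension $n\ge2$, we do not determine the order of $\mathcal E_s$ as $s\to\infty$. Our results place it between $\log s$ and $s^{1-\beta}$. Note also that both constructions use time-dependent costs. The noise in Theorem~\ref{teo:lower} is a fair sign for every $s$, whereas the law in Proposition~\ref{prop:scalar} depends on $s$.
\end{rem}

\end{document}
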